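\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{examp}[theorem]{Example}
\newtheorem{problem}{Problem}

\title{\Large From the preordering to the quadratic module of the hypercube:\\ {\large A dimension-free conversion with optimal error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Klerk and Laurent (SIAM J.\ Optim., 2010) posed their conjecture on the monomial $x_1\cdots x_n$ in order to convert Schm\"udgen-type certificates on the hypercube into Putinar-type certificates. We determine the cost of this conversion for arbitrary certificates. If the degree-$k$ preordering certifies $0\le p\le 1$, then the degree-$r$ quadratic module certifies $p\ge -O((k/r)^4)$ for all $r\ge Ck\log k$. The constants are absolute, so the number of variables plays no role, and the error is optimal jointly in $k$ and $r$. For polynomials of fixed degree and a fixed error, $r=O(k)$ suffices. In particular, Putinar's hierarchy on the solid cube simulates the Boolean sum-of-squares hierarchy. The conversion extends to all centrally symmetric sets defined by concave quadratic inequalities. If the upper bound $p\le1$ is true but not certified, the conversion still holds for $\deg p\le 4$, but it fails for $\deg p\ge 6$.
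\end{abstract}

\section{Introduction}

Let $H_n=[0,1]^n$ and $g_i=x_i-x_i^2$, and put $g_S=\prod_{i\in S}g_i$ for $S\subseteq[n]$. The truncated preordering $\TT_{n,k}(\g)$ is the cone of polynomials
$$
\sum_{S\subseteq[n]}\sigma_S\,g_S,\qquad \text{$\sigma_S$ a sum of squares},\quad \deg(\sigma_Sg_S)\le k .
$$
The truncated quadratic module $M_{n,k}(\g)$ is the subcone in which only sets with $|S|\le1$ occur. These two cones define the Schm\"udgen-type and the Putinar-type hierarchy for polynomial optimization over $H_n$.

De Klerk and Laurent~\cite{KL} proposed to pass from the first cone to the second through the least constant $C_n$ with $x_1\cdots x_n+C_n\in M_{n,n}(\g)$. Polak~\cite{Polak} showed that their conjectured value of $C_n$ is not optimal for $n=8$. He also found numerically that the preordering gives the same constant as the quadratic module for even $n\le12$, and asked whether this persists. We address the general question behind both papers: how much is lost when the products $g_S$ are removed from an arbitrary certificate? Throughout, $c$ and $C$ without subscripts are positive absolute constants, whose values may change between occurrences.

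\begin{theorem}\label{thm:main}
Let $1\le m\le k$ and $0<\eps\le1$. Let $p$ be a polynomial of degree at most $m$ such that $p$ and $1-p$ belong to $\TT_{n,k}(\g)$. Then $p+\eps\in M_{n,r}(\g)$ whenever
\begin{align}\label{eq:degree}
r\ \ge\ C\Bigl(k\log\frac{2m}{\eps}+\sqrt{mk}\;\eps^{-1/4}\Bigr).
\end{align}
\end{theorem}

The bound does not involve $n$, and for fixed $m$ and $\eps$ it is linear in $k$. To state its optimality, let $E(k,r)$ be the infimum of all $\eps$ such that $p+\eps\in M_{n,r}(\g)$ for every $n$ and every $p$ with $p,1-p\in\TT_{n,k}(\g)$.

\begin{theorem}\label{thm:sharp}
For all $k\ge4$ and $r\ge Ck\log k$,
$$
c\,(k/r)^4\ \le\ E(k,r)\ \le\ C\,(k/r)^4 .
$$
\end{theorem}

The hypothesis on $1-p$ is a normalization: the error is measured against the range of $p$ that the preordering can certify. In high dimension the true range may be much smaller, and the distinction matters.

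\begin{theorem}\label{thm:norm}
\begin{enumerate}
\item[\rm(a)] For $m\le4$, Theorem~\ref{thm:main} remains true if the hypothesis $1-p\in\TT_{n,k}(\g)$ is weakened to $p\le1$ on $H_n$.
\item[\rm(b)] Let $\ell\ge3$ and $0<\alpha<\frac{\ell-2}{\ell+14}$. There are multilinear polynomials $p_n\in\TT_{n+2,2\ell+2}(\g)$ of degree at most $2\ell$, with $p_n\le 1$ on $H_{n+2}$, such that
$$
\inf\{\eps:\ p_n+\eps\in M_{n+2,\lfloor n^\alpha\rfloor}(\g)\}\to\infty\qquad(n\to\infty).
$$
\end{enumerate}
\end{theorem}

In part (b), the exponent $\alpha$ can be taken arbitrarily close to $1$ by choosing $\ell$ large.

\paragraph{Motivation.}
The quadratic module is the cone used in practice, while the preordering is easier to analyze, because it is closed under products. The conversion in~\cite{KL}, developed further by Magron~\cite{Magron}, treats Bernstein-type certificates term by term and loses a factor exponential in their degree.

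The closest earlier result is due to Baldi and Slot~\cite{BS}. They embed the preordering of a slightly larger cube in the quadratic module, and deduce that Putinar's hierarchy has error $O(1/r)$. Applied to each product $g_S$ separately, their embedding would give a dimension-free conversion of degree about $m^2k\log k/\eps$. For $m=k$ this is $k^3\log k/\eps$, whereas~\eqref{eq:degree} is of order $k\log k+k\eps^{-1/4}$.

The rate of Putinar's hierarchy was improved to $O(\log^3r/r^2)$ by Gribling, de Klerk and Vera~\cite{GKV}. Recently Blomenhofer et al.~\cite{B+} announced, with formal proofs in Lean, that both hierarchies have worst-case error $\Theta(r^{-4})$ on the hypercube. Their constants, and the level from which their bounds apply, depend on $n$ and on the degree of the objective. Theorem~\ref{thm:main} compares the two hierarchies instance by instance and uniformly in $n$. So it also applies when $k$ and $r$ are much smaller than $n$, as is usual in combinatorial optimization.

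That regime is relevant because of the identity
\begin{align}\label{eq:polak}
\mathrm{red}(q^2)=\sum_{S\subseteq[n]}g_S\,(\partial_Sq)^2\qquad(\text{$q$ multilinear})
\end{align}
from~\cite[Section 6]{Polak}, where $\mathrm{red}$ is the multilinear representative modulo $g_1,\ldots,g_n$. By~\eqref{eq:polak}, a multilinear polynomial lies in $\TT_{n,2d}(\g)$ exactly when it agrees on $\{0,1\}^n$ with a sum of squares of polynomials of degree at most $d$. Theorem~\ref{thm:main} therefore allows the equations $x_i^2=x_i$ in a sum-of-squares proof to be replaced by the inequalities $x_i^2\le x_i$.

\paragraph{Contribution.}
The proof of Theorem~\ref{thm:main} has three steps. First, we iterate the identity $y=y^2+(y-y^2)$ to expand each generator into squares of rapidly decreasing size. We sort the terms of the resulting expansion of $g_S$ by a parking-function rule, which gives high degree only to the few factors that need it. Second, we average $p$ over contractions of the cube towards its center, and show that this maps the whole preordering into the quadratic module. Contracting is equivalent to the enlargement in~\cite{BS}. The exponent $4$ comes from using a mixture that is usually negligible and occasionally has size about $k^{-2}$. Third, we invert the averaging operator, as in the polynomial kernel method~\cite{FF,LS}. The proof is self-contained apart from classical facts on univariate polynomials and convexity.

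\paragraph{Structure.}
Section~\ref{sec:products} treats products of generators. Section~\ref{sec:average} constructs the averaging operator and proves Theorem~\ref{thm:main}, for a larger class of convex sets. Sections~\ref{sec:sharp} and~\ref{sec:norm} prove Theorems~\ref{thm:sharp} and~\ref{thm:norm}. Section~\ref{sec:further} determines the error of the intermediate hierarchies and answers Polak's question in the negative.

\section{Products of generators}\label{sec:products}

In this section $M_{s,D}$ is the degree-$D$ quadratic module of $[0,1]^s$ in variables $y_1,\ldots,y_s$, generated by the $y_i-y_i^2$. We write $y_A=\prod_{i\in A}y_i$. By the Markov--Luk\'acs theorem, a polynomial in one variable $y_i$ that has degree at most $2N$ and is nonnegative on $[0,1]$ lies in $M_{s,2N}$.

Fix powers of two $N_1\ge N_2\ge\cdots\ge N_s\ge1$, and put $D=2(N_1+\cdots+N_s)$.

\begin{proposition}\label{prop:parking}
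There are sums of squares $\Sigma_B$ $(B\subseteq[s])$ of degree at most $D$, with $\Sigma_\emptyset=1$, such that for every $A\subseteq[s]$,
\begin{align}\label{eq:EA}
e_A:=y_A-\Sigma_A+\sum_{U\subseteq A,\ |U|\ge2}N_{|U|}^{-2|U|}\,\Sigma_{A\setminus U}\ \in\ M_{s,D}.
\end{align}
\end{proposition}

\begin{proof}
Define $\varphi_0(y)=y$ and $\varphi_{j+1}=4\varphi_j(1-\varphi_j)$. Then $\varphi_j$ has degree $2^j$ and maps $[0,1]$ into itself, and $\varphi_j=\varphi_j^2+\varphi_{j+1}/4$. Write $N_u=2^{J_u}$ and $J=J_1$. Put $\tau_j=4^{-j}\varphi_j^2$ for $0\le j<J$, and $\tau_J=4^{-J}\varphi_J$. Then
\begin{align}\label{eq:tail}
\tau_h+\tau_{h+1}+\cdots+\tau_J=4^{-h}\varphi_h\qquad(0\le h\le J).
\end{align}
In particular $y=\tau_0+\cdots+\tau_J$.

For a map $j:B\to\{0,\ldots,J\}$, let $j_{(1)}\ge j_{(2)}\ge\cdots$ be its values in nonincreasing order. For $0\le u\le s-|B|$, call $j$ \emph{$u$-admissible} if $j_{(a)}<J_{u+a}$ for $a=1,\ldots,|B|$. Define
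$$
\Sigma_{B,u}=\sum_{j\ u\text{-admissible}}\ \prod_{i\in B}\tau_{j_i}(y_i),\qquad \Sigma_B=\Sigma_{B,0}.
$$
An admissible map does not take the value $J$. So $\Sigma_{B,u}$ is a sum of squares, of degree at most $N_{u+1}+\cdots+N_{u+|B|}$. Every $u$-admissible map is $0$-admissible, so $\Sigma_B-\Sigma_{B,u}$ is also a sum of squares.

We claim that
\begin{align}\label{eq:parking}
y_A=\Sigma_A+\sum_{\emptyset\ne U\subseteq A}N_{|U|}^{-2|U|}\,\varphi_U\,\Sigma_{A\setminus U,|U|},\qquad\text{where }\ \varphi_U=\prod_{i\in U}\varphi_{J_{|U|}}(y_i).
\end{align}
This is the standard decomposition of sequences into a parking function and a tail; see Kung and Yan~\cite{KY}. To verify it, expand $y_A$ as the sum of $\prod_{i\in A}\tau_{j_i}(y_i)$ over all maps $j:A\to\{0,\ldots,J\}$. The $0$-admissible maps contribute $\Sigma_A$. For any other map, let $u$ be the largest index with $j_{(u)}\ge J_u$. If $u<|A|$, then $j_{(u+1)}<J_{u+1}\le J_u$. Hence $U=\{i:j_i\ge J_u\}$ has exactly $u$ elements, and $j$ is $u$-admissible on $A\setminus U$. Conversely, suppose that $|U|=u\ge1$, that $j\ge J_u$ on $U$, and that $j$ is $u$-admissible on $A\setminus U$. Then $U$ carries the $u$ largest values, and the rule above returns $u$ and $U$. Summing over the values on $U$ by~\eqref{eq:tail} proves~\eqref{eq:parking}.

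If $|U|=1$, then $\varphi_U\in M_{s,2N_1}$, so the corresponding term of~\eqref{eq:parking} lies in $M_{s,D}$. Now let $|U|=u\ge2$, and call the factors of $\varphi_U$ $f_1,\ldots,f_u$. Each $1-f_i^2$ lies in $M_{s,2N_u}$, so
\begin{align}\label{eq:telescope}
1+\varphi_U=\tfrac12(1+\varphi_U)^2+\tfrac12\sum_{i=1}^u(1-f_i^2)\,f_1^2\cdots f_{i-1}^2\ \in\ M_{s,2uN_u}.
\end{align}
Since $uN_u\le N_1+\cdots+N_u$, we obtain, with $B=A\setminus U$,
$$
\varphi_U\Sigma_{B,u}+\Sigma_B=(1+\varphi_U)\Sigma_{B,u}+(\Sigma_B-\Sigma_{B,u})\ \in\ M_{s,D}.
$$
Together with~\eqref{eq:parking}, this gives~\eqref{eq:EA}.
\end{proof}

\begin{examp}[Two factors]
For $s=2$ and $N_1=N_2=N$, the proposition gives $y_1y_2+N^{-4}\in M_{2,4N}$. Each variable is a sum of squares plus a remainder of size $N^{-2}$, and only the product of the two remainders needs a correction.
\end{examp}

We will use the proposition in the following form. Here $\g$ may be any finite family of polynomials in $x=(x_1,\ldots,x_n)$, with the cones defined by the same formulas as before.

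\begin{corollary}\label{cor:mu}
Let $y_1,\ldots,y_s\in\R[x]$ satisfy $y_i,1-y_i\in M_{n,2}(\g)$. Let $\mu_0,\ldots,\mu_s\in\R[x]$ be sums of squares of degree at most $d$ such that
\begin{align}\label{eq:mu}
\widetilde\mu_v:=\mu_v-\sum_{u=2}^v\binom vu N_u^{-2u}\mu_{v-u}\quad\text{is a sum of squares for }0\le v\le s.
\end{align}
Then $\sum_{A\subseteq[s]}\mu_{s-|A|}\,y_A\in M_{n,2D+d+2}(\g)$.
\end{corollary}

\begin{proof}
Multiply~\eqref{eq:EA} by $\mu_{s-|A|}$, sum over $A$, and collect the terms with the same $\Sigma_B$. This gives
$$
\sum_A\mu_{s-|A|}\,y_A=\sum_A\mu_{s-|A|}\,e_A+\sum_B\widetilde\mu_{s-|B|}\,\Sigma_B.
$$
We have $y_i-y_i^2=y_i^2(1-y_i)+(1-y_i)^2y_i\in M_{n,6}(\g)$. Hence substituting the polynomials $y_i$ for the variables maps $M_{s,D}$ into $M_{n,2D+2}(\g)$.
\end{proof}

\section{Averaging over contractions}\label{sec:average}

In this section $\g$ is any finite family of concave polynomials of degree one or two. We assume that $g_i(0)=1$ for all $i$, which can be arranged by translating and scaling if there is a strictly feasible point. Let $X=\{x:g_i(x)\ge0\text{ for all }i\}$, and suppose that $\kappa\ge1$ satisfies
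$$
g_i\le\kappa\quad\text{on $X$, for all $i$.}
$$
The hypercube, written as $[-1,1]^n$ with $g_i=1-x_i^2$, has $\kappa=1$. Whenever $X=-X$ we may take $\kappa=2$, because $g_i(x)+g_i(-x)\le2$ by concavity.

By Lagrange duality, $\kappa-g_i$ is a nonnegative combination of the $g_j$ plus a globally nonnegative quadratic. So $\kappa-g_i\in M_{n,2}(\g)$. The quadratic part of $g_i$ is $-h_i$ for a sum of squares $h_i$, and
\begin{align}\label{eq:contract}
g_i((1-t)x)=t+(1-t)g_i(x)+t(1-t)h_i(x).
\end{align}
In particular, $\TT_{n,k}(\g)$ is stable under $p(x)\mapsto p(ax)$ for $0\le a\le1$.

\subsection{The averaging measure}

\begin{lemma}\label{lem:nu}
For every $k\ge1$ there is a probability measure $\nu$ on $[0,1]$ with $\int z\,d\nu\le3/k^2$ such that every polynomial $G$ of degree at most $k$ that is nonnegative on $[0,1]$ satisfies
$$
G(0)\le8\int G\,d\nu\qquad\text{and}\qquad\int G\,d\nu\le\Bigl(\frac{17k}{v}\Bigr)^{2v}\int z^vG\,d\nu\quad(1\le v\le k).
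$$
\end{lemma}

\begin{proof}
Let $\nu$ be the image of $\rho(\theta)\,d\theta/2\pi$ on $[-\pi,\pi]$ under $z=\sin^2(\theta/2)$, where
$$
\rho(\theta)=\frac2{k+2}\Bigl|\sum_{j=1}^{k+1}\sin\Bigl(\frac{j\pi}{k+2}\Bigr)e^{ij\theta}\Bigr|^2
$$
is the Fej\'er--Korovkin kernel. It has degree $k$ and mean $1$, and the mean of $\rho(\theta)\cos\theta$ is $\cos\frac\pi{k+2}$. Thus $\int z\,d\nu=\sin^2\frac{\pi}{2k+4}\le3/k^2$. Also $\rho(0)\ge(k+2)/2$, since $\sin\ge\sin^2$ on $[0,\pi]$.

The function $P(\theta)=G(z)\rho(\theta)$ is a nonnegative trigonometric polynomial of degree at most $2k$. Its Fourier coefficients are bounded in absolute value by its mean $\int G\,d\nu$. So $G(0)\rho(0)\le(4k+1)\int G\,d\nu$, which gives the first inequality.

By the Fej\'er--Riesz theorem, $P(\theta)=|F(e^{i\theta})|^2$ for a polynomial $F$ of degree at most $2k$. Put $F_v(\zeta)=(1-\zeta)^vF(\zeta)$. As $|1-e^{i\theta}|^2=4z$, the $\ell_2$-norms of the coefficient vectors satisfy
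$$
\|F\|^2=\int G\,d\nu,\qquad\|F_v\|^2=4^v\int z^vG\,d\nu.
$$
The coefficients of $F$ arise by convolving those of $F_v$ with the first $2k+1$ coefficients of $(1-\zeta)^{-v}$. The latter are positive and have sum $\binom{2k+v}{v}\le(3ek/v)^v$. Hence $\|F\|\le(3ek/v)^v\|F_v\|$, and the second inequality follows from $6e<17$.
\end{proof}

Fix $k\ge1$ and $0<\delta\le1/2$, and put
$$
t_0=\delta/2,\qquad\lambda=\min\{1,k^2\delta/6\}.
$$
Choose $z=0$ with probability $1-\lambda$, and draw $z$ from $\nu$ otherwise. Let $\omega$ be the distribution of $t=t_0+(1-t_0)z$. Then
\begin{align}\label{eq:mean}
\int t\,d\omega\le t_0+3\lambda/k^2\le\delta .
\end{align}

\begin{lemma}\label{lem:ratio}
Let $1\le u\le v$, and let $G$ be a polynomial that is nonnegative on $[0,1]$, with $v+\deg G\le k$. Put $I_a=\int t^aG(t)\,d\omega$. Then
$$
I_{v-u}\le\min\Bigl\{t_0^{-u},\ \frac8\lambda\Bigl(\frac{17k}{v}\Bigr)^{2u}\Bigr\}\,I_v .
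$$
\end{lemma}

\begin{proof}
The first bound holds because $t\ge t_0$. For the second, put $I'_a=\int t^aG(t)\,d\nu(z)$, where $t=t_0+(1-t_0)z$. The first inequality of Lemma~\ref{lem:nu} gives $I_{v-u}\le8I'_{v-u}$. The second, together with $z\le t$, gives $I'_0\le(17k/v)^{2v}I'_v$. By H\"older's inequality,
$$
I'_{v-u}\le(I'_0)^{u/v}(I'_v)^{1-u/v}\le(17k/v)^{2u}I'_v .
$$
Finally, $\lambda I'_v\le I_v$.
\end{proof}

\subsection{The averaging operator}

Define the linear operator $\Phi$ by $\Phi p(x)=\int p((1-t)x)\,d\omega(t)$. Note that $\Phi1=1$.

\begin{proposition}\label{prop:Phi}
We have $\Phi(\TT_{n,k}(\g))\subseteq M_{n,r}(\g)$ whenever
$$
r\ge C\sqrt\kappa\,\bigl(k\log(1/\delta)+\sqrt k\,\delta^{-1/4}\bigr).
$$
\end{proposition}

\begin{proof}
For $1\le u\le k$, put
\begin{align}\label{eq:beta}
\beta_u=\min\Bigl\{\sqrt{\frac{k}{ut_0}},\ \frac ku+\frac{2k\lambda^{-1/4}}{u^2}\Bigr\}.
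\end{align}
Let $N_u$ be the least power of two with $N_u\ge70\sqrt\kappa\,\beta_u$. The sequence $N_u$ is nonincreasing, and $N_u\le140\sqrt\kappa\,\beta_u$ because $\beta_u\ge1$. Using the first entry of the minimum for $u\le kt_0$ and the second for $u>kt_0$, we get
\begin{align}\label{eq:budget}
\sum_{u=1}^k\beta_u\le2k+k\Bigl(1+\log\frac1{t_0}\Bigr)+4k\lambda^{-1/4}\le C\bigl(k\log(1/\delta)+\sqrt k\,\delta^{-1/4}\bigr).
\end{align}

We claim that, in the situation of Lemma~\ref{lem:ratio},
\begin{align}\label{eq:claim}
\binom vuN_u^{-2u}\kappa^u\,I_{v-u}\le2^{-u}I_v\qquad(2\le u\le v).
\end{align}
We use $\binom vu\le(ev/u)^u$. If the minimum in~\eqref{eq:beta} is the first entry, then the left-hand side is at most
$$
\Bigl(\frac{e\kappa k}{ut_0N_u^2}\Bigr)^uI_v\le\Bigl(\frac e{4900}\Bigr)^uI_v .
$$
Otherwise $\beta_u\ge(k/u)\lambda^{-1/(2u)}$, since $(\lambda^{-1/4})^{2/u}\le1+\frac2u\lambda^{-1/4}$ by the weighted AM--GM inequality. As $8\le3^u$ and $v\ge u$, the left-hand side is then at most
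$$
\Bigl(\frac{3e\cdot17^2\,\kappa k^2\lambda^{-1/u}}{u^2N_u^2}\Bigr)^uI_v\le\Bigl(\frac{867e}{4900}\Bigr)^uI_v\le2^{-u}I_v .
$$
This proves~\eqref{eq:claim}.

By linearity it suffices to treat $p=g_Sq^2$, of degree at most $k$. By~\eqref{eq:contract}, $\Phi p$ is the sum over $S'\subseteq S$ of the polynomials
\begin{align}\label{eq:term}
\prod_{i\in S\setminus S'}h_i\ \cdot\int(t(1-t))^{b}\,q((1-t)x)^2\prod_{i\in S'}\bigl(t+(1-t)g_i\bigr)\,d\omega(t),\qquad b=|S\setminus S'|.
\end{align}
Fix $S'$ for which this term is nonzero, and put $s=|S'|$. The $g_i$ with $i\in S\setminus S'$ then have degree two, so $s+2b+2\deg q\le k$. If $s=0$, the term is a sum of squares of degree at most $k$. In general, with $y_i=g_i/\kappa$, the integral in~\eqref{eq:term} equals $\sum_{A\subseteq S'}\mu_{s-|A|}y_A$, where
$$
\mu_v=\int t^v\,(\kappa(1-t))^{s-v}\,(t(1-t))^b\,q((1-t)x)^2\,d\omega(t).
$$

Let $\mathbf q=(q_0,\ldots,q_{\deg q})$ be the vector of homogeneous parts of $q$, so that $q((1-t)x)=\sum_a(1-t)^aq_a(x)$. Then $\mu_v=\mathbf q^{\sf T}\Gamma_v\mathbf q$, where the positive semidefinite matrix $\Gamma_v$ is given by
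$$
\xi^{\sf T}\Gamma_v\xi=\int t^vG(t)\,d\omega,\qquad G(t)=(\kappa(1-t))^{s-v}(t(1-t))^b\Bigl(\sum_a\xi_a(1-t)^a\Bigr)^2 .
$$
For fixed $v$ and $\xi$, the polynomial $G$ is nonnegative on $[0,1]$, and $v+\deg G\le k$. Moreover,
$$
\xi^{\sf T}\Gamma_v\xi=I_v,\qquad\xi^{\sf T}\Gamma_{v-u}\xi=\int t^{v-u}(\kappa(1-t))^uG\,d\omega\le\kappa^uI_{v-u}.
$$
Summing~\eqref{eq:claim} over $u$ shows that $\Gamma_v-\sum_{u=2}^v\binom vuN_u^{-2u}\Gamma_{v-u}\succeq0$. So~\eqref{eq:mu} holds. By Corollary~\ref{cor:mu}, the term~\eqref{eq:term} lies in the quadratic module of degree $4(N_1+\cdots+N_k)+k+2$. Now apply~\eqref{eq:budget}.
\end{proof}

\subsection{The conversion theorem}

The case $\kappa=1$ of the next result contains Theorem~\ref{thm:main}, since both cones are invariant under affine changes of coordinates and positive scalings of the generators.

\begin{theorem}\label{thm:general}
Let $\g$ and $\kappa$ be as above, $1\le m\le k$ and $0<\eps\le1$. If $\deg p\le m$ and $p,1-p\in\TT_{n,k}(\g)$, then $p+\eps\in M_{n,r}(\g)$ whenever
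$$
r\ge C\sqrt\kappa\,\Bigl(k\log\frac{2m}\eps+\sqrt{mk}\;\eps^{-1/4}\Bigr).
$$
\end{theorem}

\begin{proof}
Take $\delta=\eps/(4m^2)$ and write $p_a(x)=p(ax)$. For $0\le a\le1$, both $p_a$ and $1-p_a$ lie in $\TT_{n,k}(\g)$. By Proposition~\ref{prop:Phi},
\begin{align}\label{eq:both}
\Phi p_a\in M_{n,r}(\g)\qquad\text{and}\qquad1-\Phi p_a\in M_{n,r}(\g).
\end{align}

Let $V$ be the space of univariate polynomials of degree at most $m$, with the supremum norm on $[0,1]$. Define $K:V\to V$ by $Kf(a)=\int f(a(1-t))\,d\omega(t)$. By~\eqref{eq:mean} and Markov's inequality $\|f'\|\le2m^2\|f\|$, we have $\|K-\mathrm{id}\|\le\eps/2$. So $K$ is invertible and $\|K^{-1}-\mathrm{id}\|\le\eps$.

Hence the functional $h\mapsto(K^{-1}h-h)(1)$ on $V$ has norm at most $\eps$. The unit ball of $V^*$ is the convex hull of the point evaluations and their negatives. So there are finitely many $a_j\in[0,1]$ and $\alpha_j\in\R$, with $\sum_j|\alpha_j|\le\eps$, such that
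$$
f(1)=Kf(1)+\sum_j\alpha_jKf(a_j)\qquad(f\in V).
$$
Applying this to $f(a)=p(ax)$ for each $x$ gives $p=\Phi p+\sum_j\alpha_j\Phi p_{a_j}$. By~\eqref{eq:both}, we have $\alpha_j\Phi p_{a_j}+|\alpha_j|\in M_{n,r}(\g)$ for either sign of $\alpha_j$. The theorem follows.
\end{proof}

\subsection{Consequences for the hierarchies}

We return to $H_n$. For a polynomial $f$, let $f^{\rm pre}_k$ and $f^{\rm qm}_r$ be the suprema of the numbers $\gamma$ with $f-\gamma\in\TT_{n,k}(\g)$ and $f-\gamma\in M_{n,r}(\g)$, respectively. Let $R_k(f)=-(-f)^{\rm pre}_k-f^{\rm pre}_k$ be the width of the range of $f$ certified in degree $k$. If $k\ge2\deg f$, then $R_k(f)\le2\sum_{\alpha\ne0}|f_\alpha|$, by applying the identity in~\eqref{eq:telescope} to each monomial and its negative.

\begin{corollary}\label{cor:hier}
Let $\deg f\le m\le k$ with $k$ even, and let $r$ satisfy~\eqref{eq:degree}. Then
$$
f^{\rm pre}_k-\eps R_k(f)\ \le\ f^{\rm qm}_r\ \le\ f^{\rm pre}_r .
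$$
If $f$ is multilinear, then $f^{\rm pre}_k$ is the degree-$k$ sum-of-squares bound for $f$ on $\{0,1\}^n$.
\end{corollary}

\begin{proof}
If $\gamma<\gamma'$ and $f-\gamma,\ \gamma'-f\in\TT_{n,k}(\g)$, apply Theorem~\ref{thm:main} to $(f-\gamma)/(\gamma'-\gamma)$. The last statement follows from~\eqref{eq:polak}.
\end{proof}

\begin{examp}[Max-cut]
For a graph with edge weights $w_{ij}\ge0$, the maximum cut is the maximum of $f=\sum w_{ij}(x_i+x_j-2x_ix_j)$ on $H_n$. We have $f\in M_{n,2}(\g)$, because $x_i+x_j-2x_ix_j=(x_i-x_j)^2+g_i+g_j$. Hence Putinar's upper bound of degree $O(k\log(2/\eps)+\sqrt k\,\eps^{-1/4})$ is at most $1+\eps$ times the Boolean upper bound of degree $k$. This holds for every graph, whatever its size.
\end{examp}

\section{Optimality of the error}\label{sec:sharp}

For a fixed product of two factors, a lower bound of order $r^{-8}$ was obtained from Markov's inequality in~\cite{BS}, and the order $r^{-4}$ appears in~\cite[Theorem 2.12]{B+}. We need a version that tracks the slope of the factors.

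\begin{lemma}\label{lem:lower}
Let $a$ be a univariate polynomial with $a'(0)=A>0$ and $0\le a(x)\le Ax$ on $[0,1]$. If $a(x_1)a(x_2)+\eps\in M_{2,r}(\g)$, then $\eps\ge10^{-6}A^2/r^4$.
\end{lemma}

\begin{proof}
Evaluation at the origin gives $\eps\ge0$. Define a polynomial $W$ of degree $r$ by
$$
W(\sin^2\theta)=\frac{\sin((2r+1)\theta)}{(2r+1)\sin\theta}.
$$
Then $W(0)=1$, and on $[0,1]$ we have $W^2\le1$ and $xW(x)^2\le r^{-2}$. Multiply the certificate $\sigma_0+\sigma_1g_1+\sigma_2g_2$ by $W(x_1)^2W(x_2)^2$ to obtain
$$
F:=(a(x_1)a(x_2)+\eps)\,W(x_1)^2W(x_2)^2=F_0+F_1+F_2 .
$$
Each $F_i$ is nonnegative on $H_2$ and has degree at most $3r$ in each variable. Put $\eta=A^2/r^4$. Then $F_i\le F\le\eps+\eta$ on $H_2$, and $F_i\le\eps$ on the edges $x_1=0$ and $x_2=0$.

Let $i\in\{0,1\}$ and fix $x_1\in[0,1]$. As a polynomial in $x_2$, $F_i$ equals $\|q(x_2)\|^2$ for a vector $q$ of polynomials of degree at most $3r/2$. Markov's inequality, applied to the projections of $q$ on unit vectors, gives $\|q'(0)\|\le\frac92r^2\sqrt{\eps+\eta}$. Since $\|q(0)\|\le\sqrt\eps$, we get
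$$
|\partial_2F_i(x_1,0)|\le9r^2\sqrt{\eps(\eps+\eta)}\qquad(0\le x_1\le1).
$$
Markov's inequality in $x_1$ now gives $|\partial_1\partial_2F_i(0,0)|\le162r^4\sqrt{\eps(\eps+\eta)}$. The same bound holds for $F_2$, by exchanging the variables.

On the other hand, $\partial_1\partial_2F(0,0)=A^2+4\eps W'(0)^2\ge\eta r^4$. Thus $\eta^2\le486^2\eps(\eps+\eta)$, which implies $\eps\ge10^{-6}\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the upper bound, take $m=k$ in Theorem~\ref{thm:main}. Since $\log(1/\eps)\le4\eps^{-1/4}$, the right-hand side of~\eqref{eq:degree} is at most $Ck\log(2k)+5Ck\eps^{-1/4}$. So we may take $\eps=(10Ck/r)^4$ once $r\ge\max\{2Ck\log(2k),10Ck\}$.

For the lower bound, let $j=\lfloor k/4\rfloor$, and let $T_j$ and $U_{j-1}$ be the Chebyshev polynomials of the first and second kind. Put
$$
a(x)=1-T_j(1-2x)^2=4(x-x^2)\,U_{j-1}(1-2x)^2,\qquad p=a(x_1)a(x_2).
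$$
Both $p$ and $1-p=T_j(1-2x_1)^2+a(x_1)T_j(1-2x_2)^2$ lie in $\TT_{2,k}(\g)$. Since $a(\sin^2\theta)=\sin^2(2j\theta)$, Lemma~\ref{lem:lower} applies with $A=4j^2\ge k^2/16$.
\end{proof}

\section{The normalization}\label{sec:norm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(a)]
We work on $[-1,1]^n$ with $g_i=1-x_i^2$. Let $p\in\TT_{n,k}(\g)$ have degree at most $4$ and satisfy $p\le1$ on the cube. Let $\delta\le1/16$, and let $r\ge4$ be an even degree to which Proposition~\ref{prop:Phi} applies.

Every monomial of degree at most $r$ is a product $ff'$ of monomials of degree at most $r/2$, and
$$
2(1\pm ff')=(f\pm f')^2+(1-f^2)+(1-f'^2)\in M_{n,r}(\g).
$$
So $1$ is an interior point of $M_{n,r}(\g)$. By separation, it suffices to prove that $L(p)\ge-C\delta$ for every linear functional $L$ that is nonnegative on $M_{n,r}(\g)$ and has $L(1)=1$. The result then follows by taking $\delta=c\eps$. We may assume that $L(p)\le0$.

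Let $p^{(0)},\ldots,p^{(4)}$ be the homogeneous parts of $p$, and put $b_j=L(p^{(j)})$. For $x$ in the cube, the quartic $a\mapsto p(ax)$ takes values in $[0,1]$ on $[-1,1]$. Hence $|p^{(j)}|\le C$ on the cube, and so $|b_0|,|b_1|\le C$. The bilinear form associated with $p^{(2)}$ equals $p^{(2)}(\frac{x+y}2)-p^{(2)}(\frac{x-y}2)$, so it is bounded by $C$ on pairs of points of the cube. The matrix $(L(x_ix_j))$ is positive semidefinite with diagonal at most $1$. Grothendieck's inequality therefore gives $|b_2|\le C$.

Put $\gamma_j=\int(1-t)^j\,d\omega$, so that $3/4\le1-4\delta\le\gamma_j\le1$. By symmetry of the cube, $p(ax)\in\TT_{n,k}(\g)$ for all $a\in[-1,1]$. Proposition~\ref{prop:Phi} gives
$$
\psi(a):=\sum_{j=0}^4\gamma_jb_ja^j\ge0\qquad(-1\le a\le1).
$$
Taking $a=\pm\frac12$ yields $\gamma_3|b_3|\le\frac12\gamma_4b_4+C$. Hence $b_4\ge-C$ and $|b_3|\le\frac23\max\{b_4,0\}+C$. The assumption $L(p)\le0$ gives $b_4\le|b_3|+C$. It follows that $|b_3|,|b_4|\le C$, and therefore
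$$
L(p)\ge\psi(1)-4\delta\sum_j|b_j|\ge-C\delta.\qedhere
$$
\end{proof}

For part (b) we use the lower bound for random parity constraints of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}, in the form of Kothari, Mori, O'Donnell and Witmer~\cite[Theorem 1.2]{KMOW}. Fix $\ell\ge3$ and $\gamma>0$, and put $\Delta=\lceil n^\gamma\rceil$. Choose $\ell$-sets $S_1,\ldots,S_{\Delta n}\subseteq[n]$ and signs $b_1,\ldots,b_{\Delta n}$ independently and uniformly. Let $r=\lfloor n^\alpha\rfloor$, where $0<\alpha<1-2\gamma/(\ell-2)$. Then, with probability tending to $1$, there is a linear functional $L$ on $\R[z_1,\ldots,z_n]_{\le r}$ that is nonnegative on squares, vanishes on multiples of each $z_i^2-1$, and satisfies $L(1)=1$ and $L(b_jz_{S_j})=1$ for all $j$.

\begin{proof}[Proof of Theorem~\ref{thm:norm}(b)]
The assumption on $\alpha$ allows us to choose $\gamma$ with $8\alpha<\gamma<(1-\alpha)(\ell-2)/2$. Take a random system as above, and put $z_i=2x_i-1$. Let $i(j)=\min S_j$, and let $d_i$ be the number of $j$ with $i(j)=i$. Omitting the indices with $d_i=0$, define
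$$
F_i=\frac1{d_i}\sum_{j:\ i(j)=i}b_jz_{S_j\setminus\{i\}},\qquad\sigma=\sum_i\frac{d_i}{\Delta n}F_i^2 .
$$
For $z\in\{\pm1\}^n$ we have $|F_i(z)|\le1$, and so
$$
\sigma(z)\le\sum_i\frac{d_i}{\Delta n}|F_i(z)|=\max_{\xi\in\{\pm1\}^n}\frac1{\Delta n}\sum_jb_j\,\xi_{i(j)}\,z_{S_j\setminus\{i(j)\}} .
$$
For fixed $\xi$ and $z$, Hoeffding's inequality shows that the last average exceeds $\eta:=2\Delta^{-1/2}$ with probability at most $e^{-2n}$. There are $4^n$ pairs $(\xi,z)$. So for large $n$ we can fix a system for which $L$ exists and $\sigma\le\eta$ on $\{\pm1\}^n$. Since $L(F_i^2)=L((z_iF_i)^2)\ge L(z_iF_i)^2=1$, we have $L(\sigma)\ge1$.

Put $p_n=\eta^{-1}x_{n+1}x_{n+2}\,\mathrm{red}(\sigma)$. This polynomial is multilinear of degree at most $2\ell$. It is at most $1$ at the vertices of $H_{n+2}$, hence on all of $H_{n+2}$. It lies in $\TT_{n+2,2\ell+2}(\g)$ by~\eqref{eq:polak} and the identity $x_i=x_i^2+g_i$.

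Suppose that $p_n+\eps\in M_{n+2,r}(\g)$, and apply $L$ to the first $n$ variables of the certificate. This annihilates the terms with $g_1,\ldots,g_n$. It maps sums of squares to sums of squares in $x_{n+1},x_{n+2}$, because $(L(q_aq_b))_{a,b}$ is positive semidefinite for all $q_a$ of degree at most $r/2$. Thus $\eta^{-1}L(\sigma)\,x_{n+1}x_{n+2}+\eps$ lies in the degree-$r$ quadratic module of the square. By Lemma~\ref{lem:lower},
$$
\eps\ge10^{-6}\eta^{-1}r^{-4}\ge c\,n^{\gamma/2-4\alpha}\to\infty.\qedhere
$$
\end{proof}

\section{Further remarks: intermediate cones and equal degrees}\label{sec:further}

One can interpolate between the two hierarchies by allowing the products $g_S$ with $|S|\le w$. The parameter $w$ is the product-width of Atserias and Hakoniemi~\cite{AH}. Define $E_w(k,r)$ in the same way as $E(k,r)$, with this cone in place of $M_{n,r}(\g)$. Each additional factor gains exactly two orders.

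\begin{proposition}
For every $w\ge1$ there is a constant $B_w$ such that, for $k\ge2w+2$ and $r\ge B_wk\log k$,
$$
B_w^{-1}(k/r)^{2w+2}\le E_w(k,r)\le B_w(k/r)^{2w+2}.
$$
\end{proposition}

\begin{proof}
In~\eqref{eq:parking}, the terms with $|U|\le w$ now need no correction. So the sums in~\eqref{eq:EA} and~\eqref{eq:mu} start at $w+1$. Substituting $y_i=1-x_i^2$ does not increase the product-width, since $y_i-y_i^2=x_i^2y_i$. We need~\eqref{eq:claim} only for $u\ge w+1$, where $\lambda^{-1/(2u)}\le1+\frac{w+1}u\lambda^{-1/(2w+2)}$. Hence $2\lambda^{-1/4}$ may be replaced by $(w+1)\lambda^{-1/(2w+2)}$ in~\eqref{eq:beta}. With $\delta=\eps/(4k^2)$, the proof of Theorem~\ref{thm:general} gives degree $O_w(k\log(2k/\eps)+k\eps^{-1/(2w+2)})$. This is the upper bound.

For the lower bound, take $p=a(x_1)\cdots a(x_{w+1})$, with $a$ as in the proof of Theorem~\ref{thm:sharp} and $j=\lfloor k/(2w+2)\rfloor$. Then $p,1-p\in\TT_{w+1,k}(\g)$, the latter by telescoping. Multiply a certificate for $p+\eps$ by $\prod_iW(x_i)^2$, and put $\eta=(A/r^2)^{w+1}$ with $A=4j^2$. Every term of the certificate omits some generator $g_i$. Apply the first step of the proof of Lemma~\ref{lem:lower} in that variable, and Markov's inequality in the other $w$ variables. This bounds the derivative $\partial_1\cdots\partial_{w+1}$ of the term at the origin by $(18r^2)^{w+1}\sqrt{\eps(\eps+\eta)}$. The corresponding derivative of the left-hand side is $A^{w+1}+\eps(2W'(0))^{w+1}$, and $|W'(0)|\le2r^2$. Hence $\eta=O_w(\sqrt{\eps(\eps+\eta)})$, that is, $\eta=O_w(\eps)$.
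\end{proof}

Let $n$ be even, and let $C^{\rm bool}_{n,n}$ be the least constant that must be added to $x_1\cdots x_n$ to make it a sum of squares of polynomials of degree at most $n/2$ on $\{0,1\}^n$. Polak~\cite[Problem 1]{Polak} asked whether $C^{\rm bool}_{n,n}=C_n$. The two constants separate for large $n$, so some loss in the conversion is unavoidable even for this monomial.

\begin{proposition}
For all large even $n$, we have $C^{\rm bool}_{n,n}\le e^{-cn}<10^{-6}n^{-4}\le C_n$.
\end{proposition}

\begin{proof}
For the bound on $C_n$, set $x_3=\cdots=x_n=1$ and apply Lemma~\ref{lem:lower} with $a(x)=x$.

For the Boolean bound we use a kernel, as in~\cite{SL}. In the variables $z\in\{\pm1\}^n$, let $Q(z)=\sum_{|S|\le n/2}z_S$. The matrix $K$ with entries $Q(z_1z'_1,\ldots,z_nz'_n)^2/(2^nQ(\mathbf 1))$ is stochastic. Its diagonal entries equal $\theta=Q(\mathbf1)/2^n$, and $2\theta-1=2^{-n}\binom n{n/2}\ge1/(n+1)$. By diagonal dominance, $\|K^{-1}\|_{\infty\to\infty}\le n+1$. So for every function $h$ on the vertices,
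$$
h+(n+1)\|h\|_\infty=K\bigl(K^{-1}h+(n+1)\|h\|_\infty\bigr)
$$
is a sum of squares of polynomials of degree at most $n/2$.

By~\cite{BCWZ}, the function $x_1\cdots x_n$ on $\{0,1\}^n$ has uniform approximations with error $\eta$ and degree $O(\sqrt{n\log(1/\eta)})$. Choose such an approximation $q$ of degree at most $n/2$, with $\eta=e^{-cn}$. Applying the above to $h=x_1\cdots x_n-q^2$ gives $C^{\rm bool}_{n,n}\le3(n+1)e^{-cn}$.
\end{proof}

Theorem~\ref{thm:sharp} leaves open the range $k\le r\le Ck\log k$. The logarithm arises from the harmonic sum in~\eqref{eq:budget}, and we do not know whether it is necessary. We also do not know the optimal dependence on $k$ in~\eqref{eq:degree} for fixed $m$, nor whether Theorem~\ref{thm:norm}(a) holds for $m=5$.

\begin{problem}
Does $E(k,r)\le C(k/r)^4$ hold for all $r\ge Ck$?
\end{problem}

\end{document}
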